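# Outlearn Thy Neighbor: The Value of Watching No-Regret Bandit Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual plays an adversarial bandit with $K$ arms for $T$ steps while watching $b$ neighbors play the same bandit. Each neighbor learns alone, with an unknown algorithm whose worst-case regret, including a charge for changing his distribution, is at most $R$. How much is this guarantee worth to her? We show that, up to factors logarithmic in $b$ and $K$, her minimax regret is
$$\min\Big\{\sqrt{KT},\ \sqrt{T+KR+\tfrac Rb\min\{T,R/\sigma\}}\Big\},$$
where $\sigma$ measures the noise in the rewards. With constant noise and a long horizon, watching $b$ selfish near-optimal learners is therefore as good as commanding them. Without noise it can be useless until $b$ is about $\sqrt{T/K}$. One algorithm attains the bound without knowing $R$, $\sigma$, or which neighbors have a guarantee.

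## 1 Introduction

People often learn from peers who have no interest in teaching them. A grower sees what the surrounding farms plant and harvest, but she does not know how their owners reason, and she cannot ask them to run trials. At most, she may believe that they are good at their jobs.

Celis and Salehi [CS17] model this as a bandit problem in which an individual passively observes her neighbors' actions, rewards and sampling distributions. They bound her regret in terms of how much the neighbors happen to explore. They also report an unexplained observation: in simulations with Bernoulli rewards, an individual who watches EXP3 players does about as well as one who chooses the extra samples herself.

EXP3 players explore only for their own sake, so one may wonder whether their self-interest is the cause. This leads to our question: *If all that is known about the neighbors is that their own regret is small, how much smaller can the observer's regret be?* We answer it with upper and lower bounds that match up to logarithmic factors.

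### 1.1 Summary of Our Results

**The Model.** Let $2\le K\le T$ and $b\ge1$. We work with losses, that is, one minus rewards. At time $t$, an adversary who sees the whole past assigns each arm $j$ a finitely supported distribution $\nu_j(t)$ on $[0,1]$, with mean $\ell_j(t)$ and second moment $s_j(t)$. The individual draws an arm from a distribution $p(t)$, and neighbor $i$ draws one from $q^i(t)$. They receive losses $X(t)$ and $X_i(t)$ sampled from their arms. Given the past, different players' draws are independent. Her regret is
$$\mathrm{Reg}=\max_j\ \mathbb E\sum_{t=1}^T\big(\langle p(t),\ell(t)\rangle-\ell_j(t)\big).$$

As in [CS17], after each step she sees every neighbor's arm, loss and distribution. She does not know their algorithms and cannot direct them.

The adversary is *$\sigma$-noisy* if every $\nu_j(t)$ has mass at least $\sigma$ at $0$. For example, Bernoulli losses with means at most $3/4$ are $\frac14$-noisy. The case $\sigma=0$ includes the adversarial model of [CS17], in which all players face one loss vector.

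Let $q^i(0)$ be uniform. Define the *drift* and the *charged loss* of neighbor $i$ by
$$d_i(t)=\tfrac12\|q^i(t)-q^i(t-1)\|_1,\qquad \lambda_i(t)=\langle q^i(t),\ell(t)\rangle+d_i(t).$$
The charged loss bounds the expected loss of copying him one step late.

**Definition 1.1.** Neighbor $i$ is *$R$-competent* if $q^i(t)$ is a function of his own past arms and losses, and $\mathbb E\sum_{t\le T}(\lambda_i(t)-\ell_j(t))\le R$ for every arm $j$ and every adversary, noisy or not.

EXP3 is $3\sqrt{KT\ln K}$-competent (Section 3.1). We also allow neighbors who are not competent, and let the adversary choose their distributions.

**The Algorithm.** A competent neighbor may ignore an arm for a long time. We show that he can do so only in proportion to $R$ and to the lead he has built over that arm (Lemma 3.4). Our algorithm copies the neighbors in order to acquire the same lead, and spends it on the exploration that they skip (Theorem 3.1).

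**The Lower Bounds.** Every term in the resulting bound is necessary (Theorem 3.2). The charge for drift is also necessary: without it, no number of neighbors need help (Proposition 3.3).

## 2 Related Work

The closest work, besides [CS17], is that of Jung, Kannan and Lutz [JKL20]. On a fixed *stochastic* instance, they show that a self-reliant learner with regret $O(T^{1-\epsilon})$ samples each arm $\Omega(\log T)$ times. They also give conditions under which a free rider has bounded regret. Guo et al. [GAG+22] estimate stochastic rewards from a low-regret demonstrator. The principle that low regret forces exploration goes back to Lai and Robbins [LR85], and we adapt the device in [JKL20] of moving mass to the best outcome. These results depend on fixed gaps between arms and do not give minimax or adversarial rates.

In the adversarial setting, regret $\tilde\Theta(\sqrt{(1+K/b)T})$ is known when the individual chooses $b$ extra observations [SBCA14, AKTT15]. Similar gains are known when all agents follow a prescribed protocol [CGMM16, BM19, QZC26], or when side observations arrive at given rates [KNV16, EFHC22]. To our knowledge, no earlier adversarial result derives such a gain from the neighbors' regret guarantee alone.

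Our algorithm uses the Prod update with several learning rates [CMS07, GSE14], the estimator of [CS17], and implicit exploration [KNVM14, Neu15]. The use of negative regret as a reserve appears in [BS12, AC16, QW26].

## 3 Technical Overview for the Adversarial Setting

### 3.1 Preliminaries

Write $\Lambda=\ln(bK)$ and $n=\lceil\log_2K\rceil$, so that $n+1\le K$. Let $\mathbb E_t$ denote expectation given the history before step $t$. By conditioning on the adversary's private randomness, we may assume that it is deterministic. We use three standard results.

* **Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$.
* **Freedman's inequality** [Fre75]. A martingale started at $0$, with increments at most $c$ and total conditional variance at most $v$, ever reaches $a>0$ with probability at most $\exp(-a^2/(2v+2ca/3))$.
* **EXP3** [BC12, Theorem 3.1]. Loss-based EXP3 with rate $\eta=\sqrt{2\ln K/(KT)}$ has regret at most $\sqrt{2KT\ln K}$ against adaptive adversaries.

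An EXP3 update lowers only the probability $q_a$ of the selected arm, and by at most $q_a(1-e^{-\eta/q_a})\le\eta$. Its total drift is thus at most $\eta T$, so it is $3\sqrt{KT\ln K}$-competent.

### 3.2 Formal Statement of Results

Let $R\ge\sqrt{KT}$ and $\sigma\in[0,1/4]$, and suppose that $b'$ of the $b$ neighbors are $R$-competent. With the convention $1/0=\infty$, define $\rho>0$ by
$$\rho^2=\min\Big\{KT,\ \ T+KR+\frac R{b'}\min\Big\{T,\frac R\sigma\Big\}\Big\}.$$
Note that $\rho\ge\max\{\sqrt T,K\}$.

**Theorem 3.1.** *The algorithm WATCH, whose only parameters are $K$, $T$ and $b$, has $\mathrm{Reg}=O(\Lambda^3\rho)$ against every $\sigma$-noisy adversary.*

**Theorem 3.2.** *Let $20\sqrt{KT\Lambda}\le R\le T$ and $b'=b$. For every algorithm of the individual, there are $R$-competent neighbors and an oblivious $\sigma$-noisy adversary for which $\mathrm{Reg}=\Omega(\rho/\sqrt\Lambda)$.*

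The implied constants are absolute, and we have not optimized them. None of the logarithms involves $T$. Taking $b'=0$ shows that WATCH has regret $\tilde O(\sqrt{KT})$ whatever the neighbors do.

To interpret the rate, suppose that all neighbors are near-optimal, with $R=\tilde\Theta(\sqrt{KT})$, and that $T\ge K^3$. Up to logarithmic factors:

| Setting | Her minimax regret |
|---|---|
| Alone | $\sqrt{KT}$ |
| Watching, $\sigma=0$ | $\min\{\sqrt{KT},\ \sqrt T+K^{1/4}T^{3/4}/\sqrt b\}$ |
| Watching, constant $\sigma>0$ | $\sqrt{(1+K/b)T}$ |
| Commanding | $\sqrt{(1+K/b)T}$ |

Noise helps her because it makes the neighbors work. Without noise, a neighbor who predicts the losses correctly can confirm his prediction by rare spot checks, which teach her very little.

**Proposition 3.3.** *Let $K\ge6$ and $R\ge1+\sqrt{2KT\ln K}$. If the drift is omitted from Definition 1.1, her minimax regret is $\Omega(\sqrt{KT})$ for every $b$ and every $\sigma\in[0,1/4]$.*

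Both lower bounds are proved in Appendix A.3.

### 3.3 The WATCH Algorithm

Set $x=7\Lambda$, so that $x\ge\max\{2n,4\}$, and define the scales
$$h_m=2^m\big(6\sqrt T+4K\sqrt x\big),\qquad m=0,\dots,n.$$
The *experts* are the $b$ neighbors and the $K$ arms. Each expert $e$ has a weight $w_e$, initially $1$. Each arm has a level $m_j$ and a counter $c_j$, and there is a global level $g$. All of these start at $0$, and $g\le m_j\le n$ throughout. The scale $h(e)$ is $h_0$ for a neighbor and $h_{m_j}$ for arm $j$. Neighbor $i$ advises $q^i(t-1)$, and arm $j$ advises the point mass on $j$.

At time $t$ the algorithm does the following.

1. **Select.** Let $\tilde p$ be the average of the advice with weights $w_e/h(e)$. Let $\gamma_j=h_g/(2Kh_{m_j})$ if $m_j<n$, and $\gamma_j=0$ otherwise. Then $\gamma=\sum_j\gamma_j\le\frac12$. With probability $\gamma_j$, select arm $j$ and set $\tilde X=0$. With the remaining probability $1-\gamma$, draw an arm from $\tilde p$ and set $\tilde X=X(t)/(1-\gamma)$. Thus $p_j=(1-\gamma)\tilde p_j+\gamma_j$.

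2. **Update.** Let $p'_j=1-(1-p_j)\prod_i(1-q^i_j(t))$ be the probability that someone selects $j$. Let $Y_j$ be the loss of the first such player in a fixed order, or $0$ if there is none. Set
$$\hat\ell_e=\begin{cases}X_i(t)+d_i(t)&\text{for neighbor }i,\\ Y_j/p'_j&\text{for arm }j\text{ with }m_j<n,\\ Y_j/(p'_j+2/h_n)&\text{for arm }j\text{ with }m_j=n.\end{cases}$$
Put $z_e=(\tilde X-\hat\ell_e)/h(e)$ and multiply $w_e$ by $1+z_e$. For each arm below level $n$, add $z_j^2$ to $c_j$.

3. **Demote.** For each arm below level $n$ with $w_j\le e^{-6x}$, increase $m_j$ by one and reset $w_j=1$, $c_j=0$.

4. **Alarm.** If some $c_j>1$, increase $g$ by one and reset all counters to $0$. For each arm with $m_j<g$, set $m_j=g$ and $w_j=1$.

A demotion records that she is far ahead of an arm and needs to estimate it less accurately. An alarm records that the neighbors are not supplying enough samples.

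### 3.4 Proof of Theorem 3.1

For each arm $j$, define its accumulated variance and the largest lead that a neighbor has had over it:
$$V_j(t)=\sum_{\tau\le t}s_j(\tau)\min\Big\{K,\frac1{p'_j(\tau)}\Big\},\qquad D_j(t)=\max_i\max_{0\le u\le t}\sum_{\tau\le u}\big(\ell_j(\tau)-\lambda_i(\tau)\big).$$
Competence enters the proof only through the following lemma, proved in Appendix A.1.

**Lemma 3.4 (Explore or lead).** *Let $A=2^{17}\rho$. With probability at least $1-1/K$, we have $V_j(t)\le A\max\{A\Lambda,D_j(t)\}$ for all $j$ and $t$.*

A *phase* of arm $j$ is a maximal interval on which $m_j$ is constant. A *piece* is a maximal interval on which both $m_j$ and $g$ are constant. A neighbor has a single phase. Let $\lambda(t)=\langle\tilde p(t),\ell(t)\rangle=\mathbb E_t\tilde X$, and write $\ell_e=\lambda_i$ when $e$ is neighbor $i$. The next lemma is proved in Appendix A.2.

**Lemma 3.5.** *There is a random variable $\Xi\ge0$, with $\Pr[\Xi>x+y]\le e^{-y}/K$ for all $y\ge0$, such that the following hold after the update of every step $t$. Sums run from the start of the expert's current phase through $t$. For every expert,*
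$$\ln w_e\le\Xi,\tag{1}$$
$$\textstyle\sum(\lambda-\ell_e)\le h(e)\,(\ln w_e+2n+\Xi).\tag{2}$$
*For every arm below level $n$,*
$$\textstyle\sum(\ell_j-\lambda)\le h_{m_j}(\Xi-\ln w_j),\tag{3}$$
$$c_j\le\frac14+\frac{4V_j(t)}{h_gh_{m_j}}+\frac\Xi{4x}.\tag{4}$$
*Moreover, $|z_e|\le\frac12$ always.*

In particular, an arm below level $n$ always has $\ln w_j\ge-6x-1$.

*Proof of Theorem 3.1.* Let $r$ be the final value of $h_g$. We first bound $r$, and then bound the regret in terms of $r$.

**The alarms stop early.** Suppose that $\Xi\le x$ and that the event of Lemma 3.4 holds. Let arm $j$, at scale $h\ge h_g$, raise an alarm at time $t$.

By (1) and (2), every initial sum of $\lambda-\lambda_i$ is at most $3xh_0$. By (3), a phase of $j$ at scale $h'$ contributes at most $8xh'$ to an initial sum of $\ell_j-\lambda$. The scales double from phase to phase, so $D_j(t)\le3xh_0+16xh\le19xh$. Since $c_j>1$, inequality (4) gives
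$$h_gh<8V_j(t)\le8A\max\{A\Lambda,\,19xh\}.$$
In either case $h_g<152Ax$, and hence $r\le\max\{h_0,304Ax\}$.

The excluded events have probability at most $2/K$, and $r\le h_n\le2Kh_0$ always. As $h_0=O(\rho\sqrt\Lambda)$, we obtain
$$\mathbb E\,r=O(\Lambda\rho).\tag{5}$$

Now fix an arm $j$ and decompose
$$\sum_t\big(\langle p,\ell\rangle-\ell_j\big)=\sum_t(\lambda-\ell_j)+\sum_{k=1}^K\sum_t\gamma_k(\ell_k-\lambda).\tag{6}$$

**A demotion pays for the next phase.** Let $U=2\Xi+x$. By (1) and (2), a phase of $j$ at scale $h$ contributes at most $hU$ to the first sum in (6). If it ends in a demotion, it contributes at most $hU-6xh$.

Transfer each such negative term to the following phase, whose scale is twice as large. A phase at scale $h$ that begins with a demotion then contributes at most $h(U-3x)=2h(\Xi-x)$. Every other phase has scale at most $r$. Therefore
$$\sum_t(\lambda-\ell_j)\le2rU+4h_n(\Xi-x)_+.$$

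**Exploration is cheap.** Arm $k$ has at most $2n$ pieces below level $n$. On such a piece, at scale $h$, the rate $\gamma_k$ is constant and at most $r/(2Kh)$. Apply (3) at the end of the piece, and apply (1) and (2) to the part of the phase that precedes it. This shows that the sum of $\ell_k-\lambda$ over the piece is at most
$$h(\Xi+6x+1)+hU\le h(3\Xi+8x).$$
The second sum in (6) is thus at most $nr(3\Xi+8x)$.

Together, these bounds show that (6) is at most $17nxr+11nh_n(\Xi-x)_+$. Since $\mathbb E(\Xi-x)_+\le1/K$, equation (5) gives $\mathrm{Reg}=O(\Lambda^3\rho)$. ∎

### 3.5 Comparison to Alternate Approaches

Competing with the best neighbor guarantees only regret $R+O(\sqrt{T\ln b})$, which does not improve with $b$.

The main bound of [CS17] depends on the realized ratios $p_j/(p_j+\sum_iq^i_j)$. Its explicit form assumes a floor $q^i_j\ge\varepsilon/K$ and gives $O(\sqrt{\beta T\ln K})$, where $\beta\ge K/(1+b\varepsilon)$. Competence forces $\varepsilon\le2R/T$, as one sees by giving one arm loss $0$ and the rest loss $1$. For fixed $b$ and $K$ and near-optimal neighbors, that bound therefore returns to the bandit rate as $T$ grows. With constant noise, the gain in Theorem 3.1 persists for arbitrarily large $T$.

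## 4 Conclusion & Future Work

In a noisy environment, a learner with low regret and low drift necessarily produces information that others can use. An observer can extract nearly as much from $b$ such learners as from $b$ assistants. Without noise, this can fail.

Our competent neighbors learn alone, like the EXP3 neighbors in the experiment of [CS17]. We leave open the rate when they also watch others, and the rate when their distributions are hidden. It would also be useful to reduce the constants and logarithmic factors to a practical size.

## Appendix A: Adversarial Bandits

### A.1 Proof of Lemma 3.4

Fix an $R$-competent neighbor $i$, an arm $j$ and a number $G\ge R$. Let $H=\min\{T,384G/\sigma\}$. Call step $t$ *open* if $\sum_{\tau\le u}(\ell_j(\tau)-\lambda_i(\tau))\le G$ for all $u\le t$. This is determined before the draws of step $t$. Call the neighbor *lazy* for $(j,G)$ if
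$$S:=\sum_{t\text{ open}}\frac{s_j(t)}{1+Hq^i_j(t)}>96G.$$

**Lemma A.1.** *When he plays alone against a $\sigma$-noisy adversary, he is lazy with probability at most $1/8$.*

*Proof.* Regard the adversary as a function on all histories. Throughout, $\nu$, $\ell$, $s$ and openness are computed from this function. We may replace all losses after the open steps by $0$ without changing the law of $S$. Let $P$ be the resulting law of the history. Abbreviate $q_t=q^i_j(t)$ and $s_t=s_j(t)$.

We define a second adversary, with law $P'$, that lowers the mean of arm $j$ by an amount $\delta_t$ in each open step.

* **Case $H<T$.** Let $\kappa=1/H$ and $\epsilon_t=1/(1+Hq_t)$. Replace a loss $y$ drawn from $\nu_j(t)$ by $0$ with probability $\epsilon_ty$. Then $\delta_t=\epsilon_ts_t$.
* **Case $H=T$.** Let $\kappa=1/(48G)$. If $q_t\le\kappa s_t$, replace $\nu_j(t)$ by the point mass at $0$, so that $\delta_t=\ell_j(t)\ge s_t$. Otherwise leave it unchanged, so that $\delta_t=0$.

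Let $M=\sum_{t\text{ open}}\delta_t$. In the first case $S=M$. In the second, an unchanged step contributes at most $1/(\kappa T)$ to $S$, so $S\le M+48G$. In both cases, laziness implies $M>48G$.

Also in both cases, $q_t\delta_t\le\kappa$ and $\kappa T\le T/G\le G$. Steps that are not open add only nonnegative drift to his regret. Competence against the second adversary therefore gives
$$R\ \ge\ \mathbb E'\sum_{t\text{ open}}\big(\lambda_i(t)-\ell_j(t)+(1-q_t)\delta_t\big)\ \ge\ -G+\mathbb E'M-G.$$
Hence $\mathbb E'M\le3G$ and $P'[M>48G]\le1/16$. It remains to show that $\mathrm{TV}(P,P')\le1/16$.

In the first case, let $\pi\ge\sigma$ be the mass of $\nu_j(t)$ at $0$, and let $\nu'_j(t)$ be the perturbed distribution. Cauchy–Schwarz gives $\ell_j(t)^2\le(1-\pi)s_t$, so
$$\mathrm{KL}\big(\nu'_j(t)\,\|\,\nu_j(t)\big)\le\chi^2\big(\nu'_j(t)\,\|\,\nu_j(t)\big)=\epsilon_t^2\Big(s_t+\frac{\ell_j(t)^2}\pi\Big)\le\frac{\epsilon_t\delta_t}\sigma.$$
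Since $q_t\epsilon_t\le\kappa$, the chain rule gives $\mathrm{KL}(P'\|P)\le\kappa\,\mathbb E'M/\sigma\le1/128$. Pinsker's inequality now gives the claim.

In the second case, couple the two runs until he selects $j$ in a perturbed step. In such a step $q_t\le\kappa\delta_t$. The coupling therefore fails with probability at most $\kappa\,\mathbb E'M\le1/16$. ∎

An adaptive adversary can correlate the neighbors. We handle this with the product argument used for parallel repetition of interactive proofs.

**Lemma A.2.** *For fixed $(j,G)$, the probability that at least half of the $b'$ competent neighbors are lazy is at most $2^{-b'/2}$.*

*Proof.* Whether neighbor $i$ is lazy is determined by his *record*, which consists of the distributions $\nu(\tau)$ and his own arms and losses. On complete records, let $v^i_T$ be the indicator of laziness. Recursively, let $v^i_{t-1}$ be the supremum, over $\sigma$-noisy choices of $\nu(t)$, of the expected value of $v^i_t$. An adversary facing him alone can approach these suprema, so $v^i_0\le1/8$ by Lemma A.1.

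In the actual game, the neighbors' draws in each step are conditionally independent. Hence $\prod_{i\in I}v^i_t$ is a supermartingale for every set $I$ of competent neighbors. All members of $I$ are thus lazy with probability at most $8^{-|I|}$. Sum over the at most $2^{b'}$ sets of size $\lceil b'/2\rceil$. ∎

*Proof of Lemma 3.4.* We always have $V_j(t)\le KT$. Since $R\ge\sqrt{KT}\ge K$, we also have $KT\le\max\{1,b'\}\rho^2$. If $b'<6\log_2K$, it follows that $V_j(t)\le9\Lambda\rho^2\le A^2\Lambda$.

Otherwise, apply Lemma A.2 to all arms and all $G\in\{R,2R,\dots,2^nR\}$. The total failure probability is at most $K^2\,2^{-b'/2}\le1/K$. Assume that no failure occurs.

Fix $j$ and $t$. If $D_j(t)>2^nR$, then $V_j(t)\le KT\le KR\rho\le\rho D_j(t)$, and we are done. If not, let $G$ be the least grid value with $G\ge D_j(t)$. Steps $1,\dots,t$ are then open for every competent neighbor.

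Let $I$ be the set of competent neighbors who are not lazy for $(j,G)$, so that $|I|>b'/2$. In any step, put $Q=\sum_{i\in I}q^i_j$. Then $p'_j\ge1-e^{-Q}\ge Q/(1+Q)$, and so
$$\min\Big\{K,\frac1{p'_j}\Big\}-1\ \le\ \min\Big\{K,\frac1Q\Big\}\ \le\ \frac{K+H/|I|}{1+HQ/|I|}\ \le\ \Big(K+\frac{2H}{b'}\Big)\frac1{|I|}\sum_{i\in I}\frac1{1+Hq^i_j}.$$
The middle step is the mediant inequality, and the last is convexity. Multiply by $s_j$ and sum over time. Using $H\le384(G/R)\min\{T,R/\sigma\}$, we get
$$V_j(t)\le\min\Big\{KT,\ T+96G\Big(K+\frac{2H}{b'}\Big)\Big\}\le2^{17}\Big(\frac GR\Big)^2\rho^2.$$
If $G=R$, this is at most $A^2\Lambda$. Otherwise $G\le2D_j(t)$. Taking the geometric mean with the bound $V_j(t)\le KT\le R^2$ then gives $V_j(t)\le2^{10}\rho D_j(t)\le AD_j(t)$. ∎

### A.2 Proof of Lemma 3.5

We have $0\le\tilde X\le2$. A neighbor has $0\le\hat\ell_e\le2$, so $|z_e|\le2/h_0$. An arm at level $n$ has $0\le\hat\ell_j\le h_n/2$. An arm below level $n$ has $0\le\hat\ell_j\le1/\gamma_j$, so
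$$z_j^2\le(2K/h_0)^2\le1/(4x).\tag{7}$$
In all cases $|z_e|\le\frac12$.

Let $\Xi$ be the least nonnegative number for which (1)–(4) hold at all times. For each inequality, we bound the probability that it ever fails when $\Xi$ is replaced by a number $y\ge0$. Membership of a step in a given phase or piece is determined by the past. The supermartingales below are held constant outside their phase or piece.

**Inequality (1).** Let $\Phi=\sum_ew_e+\sum_j(n-m_j)$. Initially $\Phi\le b+K^2$, and demotions and alarms never increase it. An update changes it by $\sum_ew_ez_e$.

By the definition of $\tilde p$, this change would have mean zero if each $\mathbb E_t\hat\ell_e$ equaled the expected loss of that expert's advice. For a neighbor, $\mathbb E_t\hat\ell_e$ is at least that loss. For an arm below level $n$, the two are equal. For an arm at level $n$, it falls short by at most $2/(h_np'_j)$.

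Let $Z=\sum_ew_e/h(e)\le\Phi/h_0$. An arm at level $n$ has $p'_j\ge\tilde p_j/2\ge w_j/(2h_nZ)$. The expected increase of $\Phi$ is therefore at most
$$\sum_{j:\,m_j=n}\frac{2w_j}{h_n^2p'_j}\le\frac{4KZ}{h_n}\le\frac{4\Phi}{h_0^2}\le\frac\Phi{9T}.$$
By Ville's inequality, (1) fails with probability at most $2(b+K^2)e^{-y}$.

**Inequalities (2) and (3).** Fix an expert and a phase at scale $h$, and put $\mu=(\lambda-\ell_e)/h$. Unless the expert is an arm at level $n$, we have $\mathbb E_tz=\mu$. Then both $\prod(1+z)e^{-\mu}$ and $\prod(1-z)e^{\mu}$ are nonnegative supermartingales. The first gives (3), except with probability $e^{-y}$. The second gives, with the same exceptional probability,
$$\sum\mu\le y+\ln w_e-\sum\ln(1-z^2)\le y+\ln w_e+\tfrac43\sum z^2.$$
For a neighbor, $\sum z^2\le4T/h_0^2\le1$. For an arm, the phase consists of at most $n$ pieces, and the counter is at most $5/4$ at the end of each. In both cases (2) follows.

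For an arm at level $n$, put $\alpha=\ell_j/(p'_j+2/h)$. Then $\mathbb E_tz=\mu+2\alpha/h^2$ and $\mathbb E_tz^2\le(4+\alpha)/h^2$. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-\frac12$,
$$\mathbb E_t(1+z)^{-1}\le1-\mu+8/h^2.$$
Thus $\prod(1+z)^{-1}e^{\mu-8/h^2}$ is a supermartingale. As $8T/h^2\le1$, this gives (2), again except with probability $e^{-y}$.

**Inequality (4).** Fix a piece of arm $j$ at scale $h$, below level $n$. By (7), $\zeta=4xz_j^2$ lies in $[0,1]$, so $\prod\exp(\zeta-2\mathbb E_t\zeta)$ is a supermartingale. Except with probability $e^{-y}$,
$$c_j\le\frac y{4x}+2\sum\mathbb E_tz_j^2\le\frac y{4x}+\frac2{h^2}\sum\Big(4+\frac{s_j}{p'_j}\Big).$$
Since $p'_j\ge\gamma_j$, we have $1/p'_j\le(2h/h_g)\min\{K,1/p'_j\}$. Together with $8T/h^2\le1/4$, this gives (4).

A union bound over experts, phases and pieces now yields
$$\Pr[\Xi>y]\le\big(2(b+K^2)+(b+K^2)+K^2+K^3\big)e^{-y}\le4bK^3e^{-y}.$$
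Finally, $4bK^3e^{-x}\le1/K$. ∎

### A.3 Proof of the Regret Lower Bounds

We use a version of the hidden-arm construction of [ACFS02]. Fix a set $J$ of at least $\max\{2,K/2\}$ arms, an integer $N\in[K,T]$ and a number $\theta\ge0$. Put
$$\epsilon=\big(128N(2/K+b\theta)\big)^{-1/2}\le\tfrac1{16}\sqrt{K/N}.$$

For $k\in J$, the prior $P_k$ draws i.i.d. vectors $\mu(1),\dots,\mu(N)$ as follows. Independently of all other coordinates, coordinate $j\in J$ equals $\sigma$ with probability $\frac12+\epsilon\mathbf 1\{j=k\}$, and equals $1-\sigma$ otherwise. The coordinates outside $J$ lie in $[0,1-\sigma]$, have mean $\frac12$, and have a joint law that does not depend on $k$. Unless stated otherwise, they are independent and uniform on $\{\sigma,1-\sigma\}$.

Losses are Bernoulli with means $\mu_j(t)$ up to time $N$, and are zero afterwards. For each fixed $\mu$, this is an oblivious $\sigma$-noisy adversary. The neighbors' algorithm may depend on $\mu$, which the individual does not know.

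Call the neighbors *$\theta$-blind* if, for $t\le N$, each $q^i(t)$ gives mass $\theta$ to every arm of $J$ and is a fixed function of the coordinates of $\mu(t)$ outside $J$.

**Lemma A.3.** *Suppose that the neighbors' play at time $t$ does not depend on $\mu(\tau)$ for $\tau>t$. Suppose also that, under every $P_k$, they can be coupled to agree up to time $N$ with fixed $\theta$-blind neighbors with probability at least $7/8$. Then for every algorithm of the individual, some $\mu$ gives*
$$\mathrm{Reg}\ge\epsilon N/8=\Omega\big(\min\{\sqrt{KN},\sqrt{N/(b\theta)}\}\big).$$

*Proof.* First consider the blind neighbors. Let $N_k$ count her selections of $k$ up to time $N$, and let $P_0$ be the prior with no biased arm. Choose $k\in J$ with $\mathbb E_0N_k\le N/|J|$.

After each step, reveal to her all coordinates of $\mu(t)$ other than $k$. Reveal $\mu_k(t)$ as well if anyone selected $k$. Each revelation of $\mu_k(t)$ contributes $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$ to the divergence between her views under $P_0$ and $P_k$, and nothing else contributes. The divergence is therefore at most
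$$4\epsilon^2(\mathbb E_0N_k+Nb\theta)\le1/32.$$
Pinsker's inequality gives $\mathbb E_kN_k\le N/2+N/8$. With the actual neighbors, the coupling gives $\mathbb E_kN_k\le3N/4$.

Her arm at time $t$ is independent of $\mu(t)$. Her regret against $k$, averaged over $P_k$, is thus $(1-2\sigma)\epsilon\,\mathbb E_k[N-N_k]\ge\epsilon N/8$. ∎

*Proof of Theorem 3.2.* We prove three bounds whose maximum is $\Omega(\rho/\sqrt\Lambda)$.

**The bound $\Omega(\sqrt T)$.** Let the neighbors run EXP3, and draw all means independently and uniformly from $\{\sigma,1-\sigma\}$. Her expected loss is $T/2$, whereas $\mathbb E\min_j\sum_t\mu_j(t)\le T/2-\Omega(\sqrt T)$. So some fixed $\mu$ forces regret $\Omega(\sqrt T)$. This settles the case $K=2$. For $K\ge3$, take $J=\{2,\dots,K\}$ below.

**The bound $\Omega(\sqrt{KR})$.** Each neighbor selects arm $1$ for $N=\lfloor R/2\rfloor\ge K$ steps and then starts EXP3. His charged regret is at most $R/2+2+3\sqrt{KT\ln K}\le R$. Apply Lemma A.3 with $\theta=0$.

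**The remaining term.** Take $N=T$ and
$$\theta=400\Lambda\max\{1/R,\ \sigma T/R^2\}\le400\Lambda T/R^2\le1/K.$$
Let $q$ give mass $\theta$ to each arm of $J$ and the remaining mass, which is at least $\theta$, to arm $1$. Neighbor $i$ draws his arms $a_i(t)$ from $q$ and maintains, for every arm $j$, the statistic
$$W_j(t)=\sum_{\tau\le t}\big(X_i(\tau)-\mu_j(\tau)\big)\Big(1-\frac{\mathbf 1\{a_i(\tau)=j\}}{q_j}\Big).$$
As soon as some $W_j$ exceeds $R/2$, he switches to EXP3.

This algorithm is competent for *every* $\mu$. Against any adversary, the increments of $W_j$ have absolute value at most $1/\theta$ and conditional mean $\langle q,\ell(t)\rangle-\ell_j(t)$. By optional stopping, his expected regret against $j$ up to the switch is at most $R/2+1/\theta$. His total charged regret is therefore at most
$$R/2+1/\theta+2+3\sqrt{KT\ln K}\le R.$$

Now couple him with the blind neighbor who always draws from $q$. Under $P_k$, the increments of $W_j$ for the blind neighbor are i.i.d., with mean at most $\epsilon\le R/(4T)$ and second moment at most $1+\sigma/\theta$. By Freedman's inequality, $W_j$ ever exceeds $R/2$ with probability at most
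$$\exp\Big(-\frac{R^2/16}{2T+2\sigma T/\theta+R/(3\theta)}\Big)\le e^{-5\Lambda}.$$
Here we used that each of $T$, $\sigma T/\theta$ and $R/\theta$ is at most $R^2/(400\Lambda)$. The probability that any neighbor switches is thus at most $(bK)^{-4}\le1/8$. Lemma A.3 gives
$$\mathrm{Reg}=\Omega\Big(\min\Big\{\sqrt{KT},\ \sqrt{\tfrac R{b\Lambda}\min\{T,R/\sigma\}}\Big\}\Big).\qquad∎$$

*Proof of Proposition 3.3.* Take $J=\{4,\dots,K\}$, $N=T$ and $\theta=0$. Let the first three coordinates of $\mu(t)$ be a uniformly random permutation of $(0,\frac34,\frac34)$. Each neighbor selects the arm among these three with $\mu_j(t)=0$ until he first suffers a positive loss, and then starts EXP3. Without the charge for drift, his regret against any adversary is at most $1+\sqrt{2KT\ln K}$. Under $P_k$ he never switches, so the neighbors are $0$-blind and Lemma A.3 applies. ∎
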